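# PAC Reinforcement Learning with an Imperfect Model and Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is wrong at only $k$ unknown state-action pairs can be turned into a good real-world policy using a number of real trajectories that is polynomial in $k$ and independent of the size of the problem (Jiang 2018). This guarantee comes from watching the real states and seeing where the simulator fails. We ask what is left of it when the states are hidden. We first show that independence of size survives in *every* partially observable problem: with horizon $H$ and accuracy $\epsilon$, the returns of $O(k(4H/\epsilon)^k/\epsilon^2)$ trajectories suffice. This rate is optimal for each fixed $k$. We then study when polynomial dependence on $k$ can be restored. It can if each observation carries some information about the current state. If the same information arrives one step later, it cannot, although such problems are polynomially learnable in the usual size-dependent sense.

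## 1 Introduction

Policies for physical systems are often trained in a simulator and then adjusted with a small amount of real data. Jiang (2018) gave an account of when this works. If the simulator is wrong at no more than $k$ state-action pairs, then $\mathrm{poly}(k,H,1/\epsilon)$ real trajectories suffice to compete with the best policy that does not rely on those pairs, however many states and actions there are.

The algorithms behind this result compare real transitions with simulated ones, which requires the real environment to report its state. Yet a simulator tracks many quantities, such as contacts and internal forces, that real sensors report with noise, with delay, or not at all. Sometimes a real trial yields only a score. The learner then knows that the simulator was wrong, but not where. General results on partially observable problems do not settle what happens, since their sample complexities grow with the size of the problem.

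In this paper we ask: *how much of the real state must be seen for a simulator with few errors to remain useful?* To avoid dependence on the size of the problem, nothing needs to be seen (Sec. 4 and 5). For polynomial dependence on $k$, a noisy view of the current state is enough (Sec. 6), but a view delayed by one step is not (Sec. 7). In the table, $\gamma$ measures how informative the observations are and $c>0$ is an absolute constant.

| State is revealed | Trajectories sufficient | Trajectories necessary |
|---|---|---|
| by the current observation | $\tilde O\big(k^4H/(\gamma^4\epsilon^3)\big)$ | |
| within $d\ge2$ observations | $(2dk/(\gamma\epsilon))^{O(k)}H\log H$ | $c\,\epsilon^{-2}\lfloor 1/(9k\epsilon)\rfloor^k$ |
| not necessarily at all | $O\big(k\,\epsilon^{-2}(4H/\epsilon)^k\big)$ | $c\,\epsilon^{-2}\big(cH/(k^2\epsilon)\big)^k$ |

Finally, when the policy sees the state but the learner sees only returns, we attain the stronger of Jiang's two benchmarks, again with no dependence on size (Sec. 8).

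## 2 Preliminaries

The real environment is a finite episodic POMDP $M=(\mathcal S,\mathcal A,\mathcal O,P,E,R,H,\mu)$. States are divided into levels $\mathcal S_1,\dots,\mathcal S_H$, and the action set may depend on the level. An episode starts at $s_1\sim\mu$. At level $h$ the agent observes $o_h\sim E(s_h)$, takes $a_h$, earns $r_h=R(s_h,a_h)$ and, if $h<H$, moves to $s_{h+1}\sim P(s_h,a_h)$. Rewards are non-negative, and their sum (the *return*) is at most 1 along any sequence of pairs, one from each level.

We write $z_h=(s_h,a_h)$, $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and $Pf(z)=\mathbb E_{s'\sim P(z)}[f(s')]$. A policy $\pi$ chooses $a_h$ from $(\tau_{h-1},o_h)$, possibly at random. Its expected return is $v_M^\pi$, and $v^\star_M=\max_\pi v_M^\pi$. An MDP is the special case $o_h=s_h$. The notation $\tilde O$ hides logarithms of $k,H,1/\epsilon,1/\gamma$ only.

## 3 Problem formulation

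The learner is given a model $\widehat M$ that equals $M$ except for its transition function $\widehat P$.

### Incorrect pairs

Fix $\epsilon\in(0,1)$ and $0\le\xi\le\epsilon/(4H)$. As in (Jiang 2018), let
$$X=\{z:\|P(z)-\widehat P(z)\|_{TV}>\xi\}.$$
The learner knows an integer $k\ge\max\{1,|X|\}$, but it does not know $X$.

### Protocol

The learner repeatedly chooses a policy, runs it in $M$, and afterwards sees the observations, actions and rewards of that episode. Computation with $\widehat M$ is free.

### Two benchmarks

For a set $Y$ of pairs, the *penalized* model $\widehat M_{\setminus Y}$ ends the episode after the reward of any pair in $Y$ is collected. The *repaired* model $\widehat M_Y$ uses $P$ on $Y$ and $\widehat P$ elsewhere. Jiang's benchmarks, in his Eq. (5) and Eq. (1), are
$$v^{\rm pen}=v^\star_{\widehat M_{\setminus X}},\qquad v^{\rm rep}=\min_{Y\subseteq X}v^\star_{\widehat M_Y}.$$
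We have $v^{\rm pen}\le v^{\rm rep}$, and $v^{\rm rep}\le v^\star_M$ when $\xi=0$. Both benchmarks are attainable in MDPs. Even mild observation noise puts the second out of reach (Appendix A).

**Proposition 1.** *For every $n$ there is a model with $H=2$ and $2n+1$ states, in which each observation identifies the state with probability at least $1/2$, such that reaching $v^{\rm rep}-1/20$ with probability $2/3$ requires $n/5$ trajectories. This holds with $k=1$ and $\xi=0$.*

### Goal: no dependence on $|\mathcal S|$, $|\mathcal A|$ or $|\mathcal O|$

We therefore say that a learner *succeeds* if, with probability at least $2/3$, it returns $\pi$ with $v_M^\pi\ge v^{\rm pen}-\epsilon$. All our upper bounds extend to probability $1-\delta$ at the cost of a factor $O(\log^2(1/\delta))$. In the remaining lower bounds, $\xi=0$ and $v^{\rm pen}=v^{\rm rep}=v^\star_M$, so these bounds do not depend on the choice of benchmark.

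## 4 Learn by assigning blame

Let $\pi_Y$ be a deterministic optimal policy of $\widehat M_{\setminus Y}$, defined on all histories. Call a policy *good* if its real value is at least $v^{\rm pen}-\epsilon/2$.

If $Y\subseteq X$ and $\pi_Y$ is not good, some pair of $X\setminus Y$ is responsible. With hidden states we may be unable to tell which. We can still guess, and start over often enough that one sequence of guesses is entirely right. The sample complexity is then governed by the quality of a single guess.

**Definition 1.** A *$(p,n)$-blame procedure* takes $Y$, uses at most $n$ real trajectories, and returns a pair. Whenever $Y\subseteq X$ and $\pi_Y$ is not good, the pair lies in $X\setminus Y$ with probability at least $p$.

**Algorithm 1** SHORTLIST$(\widehat M,\text{BLAME})$

1. Start with an empty list of policies.
2. Repeat $\lceil p^{-k}\ln(2/\delta)\rceil$ times, independently:
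   - Set $Y\leftarrow\emptyset$.
   - For $t=0,\dots,k$, append $\pi_Y$ to the list and add $\text{BLAME}(Y)$ to $Y$.
3. Select from the list by median elimination on real returns, with accuracy $\epsilon/2$ and failure probability $\delta/2$.

Among $L$ arms with rewards in $[0,1]$, median elimination finds an $\epsilon$-optimal arm with probability $1-\delta$ in $O(L\epsilon^{-2}\log(1/\delta))$ pulls (Even-Dar, Mannor, and Mansour 2006).

The simplest procedure uses no real data. It simulates one episode of $\pi_Y$ in $\widehat M$ and blames the pair at a uniformly random level.

**Theorem 1.** *In every POMDP, Algorithm 1 with this procedure succeeds using $O(k(4H/\epsilon)^k/\epsilon^2)$ trajectories. It reads only their returns, and it finishes all computation in $\widehat M$ before collecting any of them.*

The proof needs one fact and one lemma.

**Fact 1.** *For every $\pi$ and $Y\subseteq X$,*
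$$0\le v^\pi_{\widehat M_{\setminus Y}}-v^\pi_{\widehat M_{\setminus X}}\le\mathbb P^\pi_{\widehat M}[\text{visit }X\setminus Y],\qquad v^\pi_M\ge v^\pi_{\widehat M_{\setminus X}}-H\xi.$$

The first part holds because the two penalized episodes agree until $X\setminus Y$ is visited. For the second, couple episodes of $M$ and $\widehat M$ so that, before reaching $X$, they separate with probability at most $\xi$ per level.

**Lemma 1.** *Given a $(p,n)$-blame procedure and $\delta\le1/3$, Algorithm 1 returns a policy of value at least $v^{\rm pen}-\epsilon$ with probability at least $1-\delta$, using $O(kp^{-k}(n+\epsilon^{-2})\log^2(1/\delta))$ trajectories.*

*Proof.* By Fact 1, $\pi_X$ is good. At any $Y\subsetneq X$, either $\pi_Y$ is good, or $Y$ grows within $X$ with conditional probability at least $p$. One repetition therefore lists a good policy with probability at least $p^k$. The full list contains one with probability at least $1-\delta/2$, and step 3 loses at most a further $\epsilon/2$. □

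*Proof of Theorem 1.* Suppose $Y\subseteq X$ and $\pi=\pi_Y$ is not good. By Fact 1,
$$v^\pi_{\widehat M_{\setminus X}}\le v_M^\pi+\epsilon/4<v^{\rm pen}-\epsilon/4\le v^\pi_{\widehat M_{\setminus Y}}-\epsilon/4 .$$
So the simulated episode visits $X\setminus Y$ with probability above $\epsilon/4$. Apply Lemma 1 with $p=\epsilon/(4H)$ and $n=0$. □

## 5 Blind guessing is optimal

Theorem 1 appears wasteful. It guesses all $k$ errors at once, whereas an adaptive learner might find them one at a time, or test many suspects in a single episode. Neither is possible in general.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $H\ge4$ and $\epsilon\le10^{-4}$, a learner that succeeds on all instances needs at least*

*(a) $c\,\epsilon^{-2}\left(\dfrac{cH}{k^2\epsilon}\right)^{k}$ trajectories if $H\ge2k+2$;*

*(b) $c\,\epsilon^{-2}\left(\dfrac{cH}{\epsilon\ln(H/\epsilon)}\right)^{k-1}$ trajectories if $k\ge2$.*

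Thus the minimax sample complexity is $\Theta(H^k/\epsilon^{k+2})$ for fixed $k$. Once $H/\epsilon$ exceeds an absolute constant, it is $(H/\epsilon)^{\Theta(k)}$ for all $k$. We prove (a) here and defer (b) to Appendix B.

Each hard family consists of one model and real environments $M_x$, indexed by a uniformly random secret $x$. Observations are blank until all decisions have been made. A policy is therefore a distribution over action sequences $b$, and playing $b$ in $M_x$ produces feedback with some law $Q_x(b)$. We use the following standard change of measure.

**Lemma 2.** *Suppose each policy is $\epsilon$-optimal for at most a third of the secrets. Suppose also that there are laws $Q_0(b)$ with $\mathbb E_x\,\mathrm{KL}(Q_0(b)\|Q_x(b))\le I$ for all $b$. Then finding an $\epsilon$-optimal policy with probability $2/3$ requires $N\ge2/(9I)$ trajectories.*

*Proof.* If feedback is drawn from $Q_0$, the output is independent of $x$, so it is $\epsilon$-optimal for $x$ with probability at most $1/3$. By the chain rule and the inequalities of Pinsker and Jensen, switching to $Q_x$ raises this probability by at most $\sqrt{NI/2}$. □

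### The hard instances

The construction makes earlier errors hide later ones, so that avoiding $k-1$ errors looks exactly like avoiding none.

After an initial level with one action there are $T=\lfloor H/2\rfloor-1\ge H/5$ rounds. Each round has a decision level followed by a level with one action. The episode then ends, after one idle level if $H$ is odd, with reward 1 (a *win*) or 0. There are no other rewards, and all observations are blank. To *die* is to enter a chain of states that ends with reward 0.

Let $m=\lfloor1/(12\epsilon)\rfloor$ and $\lambda=k/(k+1)$. The decision in round $t$ is $b_t\in\{0,\dots,m\}$, and $j$ denotes the number of nonzero entries of $b$. A secret is a vector $x\in\{0,\dots,m\}^T$ with exactly $k$ nonzero entries. We say that $b$ *covers* $x$ if $b_t=x_t$ whenever $x_t\ne0$.

The model starts in each of the first two parts below with probability $1/2$.

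- **Main branch.** If $b_t\neq0$, the agent dies with probability $1-\lambda$. If it is alive, $u$ is drawn uniformly from $[m]$. The agent moves to the *site* $(t,u)$ if $u\ne b_t$, and to a neutral state otherwise. Both lead to the next round. An agent that survives all rounds wins.
- **Referee.** The hidden state records $b$. The agent wins with probability $1-\lambda^j$ if $j\le k$, and loses otherwise.
- **Shadows.** For each $x$ there is a chain of states carrying a binary flag. In round $t$ it kills with probability $1-\lambda$ if $b_t\ne0$. If $x_t\notin\{0,b_t\}$, it *overwrites* the flag with a fresh Bernoulli$(1/m)$ bit. A survivor wins if its final flag is 0. The shadows are unreachable in $\widehat M$.

In $M_x$, each of the $k$ sites $(t,x_t)$ with $x_t\ne0$ leads into the shadow of $x$ with flag 1. Nothing else changes.

*Proof of Theorem 2(a).* Regard the main branch as having flag 0. In each round with $x_t\notin\{0,b_t\}$, a survivor's flag becomes a fresh Bernoulli$(1/m)$ bit, whether it is on the main branch or in the shadow. Other rounds leave the flag alone. The value of $b$ in $M_x$ is therefore
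$$q_x(b)=\frac{\lambda^j}{2}\Big(1-\frac{\mathbb 1[b\text{ does not cover }x]}{m}\Big)+\frac{1-\lambda^j}{2}\,\mathbb 1[j\le k].$$

The sequence $b=x$ has the optimal value $1/2$ and visits no incorrect pair, so $v^{\rm pen}=v_{M_x}^\star$. Any other $b$ with $j\le k$ fails to cover $x$ and loses at least $1/(2em)>2\epsilon$. Any $b$ with $j>k$ has value at most $1/(2e)$. An $\epsilon$-optimal policy thus plays $x$ with probability above $1/2$, which is possible for only one secret.

Let $Q_0(b)$ be Bernoulli with the mean $q_0(b)$ that the formula gives in the non-covering case. It equals $Q_x(b)$ unless $b$ covers $x$. In that case $q_x-q_0=\lambda^j/(2m)$ and $q_x\in[\lambda^j/2,1/2]$, so
$$\mathrm{KL}(Q_0(b)\|Q_x(b))\le\frac{(q_x-q_0)^2}{q_x(1-q_x)}\le\frac{\lambda^j}{m^2}.$$
The sequence $b$ covers $\binom jk$ of the $\binom Tk m^k$ secrets. Since a binomial probability is at most 1,
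$$\tbinom jk\lambda^j\le\big(\lambda/(1-\lambda)\big)^k=k^k.\tag{1}$$
Lemma 2 now gives $N\ge\frac29m^{k+2}\binom Tk k^{-k}\ge\frac29m^2(Tm/k^2)^k$. Substituting $m\ge1/(24\epsilon)$ and $T\ge H/5$ completes the proof. □

## 6 Locate the errors through noise

We now suppose that observations carry some information about the state.

**Definition 2.** A *$d$-step probe* at level $h$ plays actions drawn from a fixed distribution over action sequences and outputs $(o_h,a_h,\dots,o_{\min\{h+d-1,H\}})$. Let $K_h(s)$ be the law of this output in $\widehat M$ given $s_h=s$. The model is *$(d,\gamma)$-observable* if every level has a probe with
$$\Big\|\sum_s w(s)K_h(s)\Big\|_1\ge\gamma\|w\|_1\quad\text{for all }w\in\mathbb R^{\mathcal S_h}.$$

For $d=1$ we have $K_h=E$. Up to a constant factor in $\gamma$, this case is the observability condition used by Golowich, Moitra, and Rohatgi (2022).

Two difficulties arise. First, we cannot test every pair, since a union bound over them would cost $\log|\mathcal S|$. We instead obtain a short list of suspects from a decoder that is right only occasionally. Second, a test must not confuse a suspect with an innocent pair that looks similar. Here we use the fact that, once $a_h$ is fixed in advance, $o_h$ and $o_{h+1}$ are independent given $s_h$. An unbiased estimate of where the agent was can then be multiplied by an unbiased estimate of what happened next.

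**Theorem 3.** *If $\widehat M$ is $(1,\gamma)$-observable, Algorithm 1 with the blame procedure of Algorithm 2 succeeds using $\tilde O(k^4H/(\gamma^4\epsilon^3))$ trajectories.*

We first introduce the tools. Part (b) of the next lemma is a finite form of a theorem of Dor (1975). Appendix C contains a proof.

**Lemma 3.** *Under Definition 2, the following hold at each level $h$.*

*(a) For every $f:\mathcal S_h\to[0,1]$ there is a function $g_f$ of the probe output with $|g_f|\le1/\gamma$ and $\mathbb E_{K_h(s)}[g_f]=f(s)$ for all $s$.*

*(b) There is a randomized decoder that, for every $s$, maps a sample from $K_h(s)$ to $s$ with probability at least $\gamma^2$.*

Fix $Y$ and let $\pi=\pi_Y$. For $s\in\mathcal S_{h+1}$, let $V_{\tau_h}(s)$ be the expected remaining reward in $\widehat M_{\setminus Y}$ when $\pi$ resumes from history $\tau_h$ and hidden state $s$. Define
$$\Delta(z,\tau)=\widehat PV_\tau(z)-PV_\tau(z),\qquad \Psi_h=\mathbb E^\pi_M\Big[\sum_{l<h}r_l+V_{\tau_{h-1}}(s_h)\Big].$$
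The Bellman equation for $V$ gives the following form of the simulation lemma.

**Fact 2.** *If $Y\subseteq X$, then $\Psi_1=v^\star_{\widehat M_{\setminus Y}}\ge v^{\rm pen}$, $\Psi_H=v_M^\pi$, and*
$$\Psi_h-\Psi_{h+1}=\mathbb E_M^\pi\big[\mathbb 1[z_h\notin Y]\,\widehat PV_{\tau_h}(z_h)-PV_{\tau_h}(z_h)\big].$$

**Algorithm 2** BLAME$(Y)$, with $\beta=\epsilon/(8k)$

1. Run $\pi$ for $n_1=\lceil\ln(8k)/\beta\rceil$ episodes. Let $\mathcal T_h$ be the set of histories $\tau_h$ seen.
2. Run $\pi$ for $n_2=\lceil\ln(8k)/(\gamma^2\beta)\rceil$ episodes. Let $\mathcal C_h$ be the set of states decoded from the observations $o_h$.
3. For each $h<H$ and $\tau\in\mathcal T_h$, let $a$ be the last action of $\tau$. Collect $n_3$ fresh episodes that follow $\pi$ before level $h$ and play $a$ at level $h$. For each $s\in\mathcal C_h$, average
$$Z=g_{\mathbb 1_s}(o_h)\,\big(\widehat PV_\tau(s,a)-\xi-g_{V_\tau}(o_{h+1})\big)$$
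over these episodes, and flag $(s,a)$ if the average exceeds $\beta/2$.
4. Return a flagged pair outside $Y$, or an arbitrary pair if there is none.

In step 3, $\tau$ only selects the action and the test function. The fresh episodes need not reproduce it.

*Proof of Theorem 3.* Suppose $Y\subseteq X$ and $\pi$ is not good. For $s\in\mathcal S_h$, let $\rho(s)=\mathbb P_M^\pi[s_h=s]$. Conditional independence and Lemma 3(a) give
$$\mathbb E[Z]=\rho(s)\big(\Delta((s,a),\tau)-\xi\big).\tag{2}$$
This is at most 0 for $(s,a)\notin X$.

There are at most $Hn_1n_2$ tests, all fixed before step 3, and $|Z|\le2/\gamma^2$. By Hoeffding's inequality, some $n_3=\tilde O(\gamma^{-4}\beta^{-2})$ makes every average accurate to $\beta/3$ with probability at least $1-1/(4k)$. On this event, only pairs of $X$ are flagged.

We next show that some pair outside $Y$ is flagged. Sum Fact 2 over $h$. Pairs in $Y$ contribute at most 0, so
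$$\frac\epsilon2<H\xi+\sum_{z\in X\setminus Y}\mathbb E_M^\pi\big[\mathbb 1[z_h=z]\,(\Delta(z,\tau_h)-\xi)_+\big],$$
where $h$ denotes the level of $z$. Some $z=(s,a)$ therefore has a summand of at least $\epsilon/(4k)=2\beta$. In particular $\rho(s)\ge2\beta$.

Call $\tau$ a *witness* if it ends in $a$ and makes Eq. (2) at least $\beta$. Non-witnesses contribute at most $\mathbb P^\pi_M[z_h=z]\,\beta/\rho(s)\le\beta$ to the summand. Since $\Delta\le1$, the history $\tau_h$ is a witness with probability at least $\beta$. So $\mathcal T_h$ contains a witness except with probability $1/(8k)$. By Lemma 3(b), $\mathcal C_h$ contains $s$ except with probability $1/(8k)$. When all three events hold, $z$ is flagged.

Algorithm 2 is thus a $(p,n)$-blame procedure with $p=1-1/(2k)$ and $n\le n_1+n_2+Hn_1n_3=\tilde O(H\gamma^{-4}\beta^{-3})$. Since $p^{-k}\le2$, Lemma 1 gives the result. □

## 7 What if the state shows up one step late?

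When learning from scratch, passing from $d=1$ to $d=2$ keeps the sample complexity polynomial in the size of the problem (Liu, Chung, Szepesvári, and Jin 2022). In our setting it changes the dependence on $k$ from polynomial to exponential. The evidence about a state must now pass through the transition under suspicion, and that transition may fail only when it leaves no evidence. Observability still helps, because it removes $H$ from the base of the exponential.

**Theorem 4.** *(a) For $\epsilon\le1/(27k)$, success requires $c\,\epsilon^{-2}\lfloor1/(9k\epsilon)\rfloor^k$ trajectories, even if $H=3$ and both $\widehat M$ and $M$ are $(2,1/2)$-observable.*

*(b) If $\widehat M$ is $(d,\gamma)$-observable and $\xi=0$, then $(2dk/(\gamma\epsilon))^{O(k)}H\log H$ trajectories suffice.*

At $\epsilon=1/(27k)$, part (a) gives $\Omega(3^k)$. This excludes every bound polynomial in $k,H,1/\epsilon,1/\gamma$. Part (b) is proved in Appendix D.

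*Proof of Theorem 4(a).* Let $m=\lfloor1/(9k\epsilon)\rfloor\ge3$. Level 1 has one state, and its actions are the words $b\in[m]^k$. Level 2 consists of a neutral state and all nonempty words over $[m]$ of length at most $k$. Action $b$ draws $i\in[k]$ and $u\in[m]$ uniformly. It leads to $(b_1,\dots,b_{i-1},u)$ if $u\ne b_i$, and to the neutral state otherwise. Observations at these two levels are blank, and there are no further decisions.

Level 3 is fully observed. In $\widehat M$, each level-2 state moves with probability $1/2$ to a zero-reward state that bears its name. It moves to a common winning state and a common losing state with probability $1/4$ each. In $M_x$, where $x\in[m]^k$, the $k$ prefixes of $x$ send their winning probability to the losing state. The named states make all these POMDPs $(2,1/2)$-observable.

Action $x$ reaches no prefix of $x$ and has the optimal value $1/4$. An action $b\ne x$ can reach exactly one prefix of $x$, namely the one ending at their first disagreement. It does so with probability $1/(km)$, and hence loses $\alpha=1/(4km)>2\epsilon$. So each policy is $\epsilon$-optimal for at most one secret.

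The probabilities of the named states depend on $b$ alone. Let $Q_0(b)$ have these probabilities, together with $1/4-\alpha$ for a win and $1/4+\alpha$ for a loss. Then $Q_0(b)=Q_x(b)$ for $x\ne b$. For $x=b$, the KL divergence is at most the $\chi^2$ divergence $8\alpha^2$. Lemma 2 with $I=8\alpha^2/m^k$ gives $N\ge\frac49(km)^2m^k$, and $km\ge1/(18\epsilon)$. □

## 8 Compete with the repaired model from returns alone

We return to Jiang's original MDP setting, with one change. A policy sees the states while it runs, but only the return is reported to the learner. Proposition 1 no longer applies, so we can ask for $v^{\rm rep}$.

This benchmark may require passing through an incorrect pair and then acting well wherever it leads. Algorithm 1 cannot anticipate that destination. We instead perturb the whole model with sparse random termination probabilities. These are rare enough to be harmless on average from any starting distribution. With some luck, they also cancel the model's optimism at every incorrect pair.

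**Algorithm 3** RANDOM_TERMINATION$(\widehat M)$, with $p=\epsilon/(16kH)$ and $n=\lceil4k/\epsilon\rceil$

1. Independently for each pair $z$, set $\kappa(z)=0$ with probability $1-p$. Otherwise draw $\kappa(z)$ uniformly from $\{1/n,2/n,\dots,1\}$.
2. Modify $\widehat M$ to terminate after $z$ with probability $\kappa(z)$. Return a policy $\pi_\kappa$ that is optimal from every state.

**Theorem 5.** *If $M$ is an MDP, then*
$$\mathbb P\big[v_M^{\pi_\kappa}\ge v^{\rm rep}-3\epsilon/4\big]\ge\tfrac12\big(\epsilon^2/(80k^2H)\big)^k .$$
*Hence $O(\epsilon^{-2}(80k^2H/\epsilon^2)^k)$ returns suffice to reach $v^{\rm rep}-\epsilon$ with probability $2/3$. For fixed $k$, any learner that sees only returns needs $\Omega(H^k)$ of them at $\epsilon=1/6$, and $\Omega(\epsilon^{-k-2})$ at $H=3$.*

The proof is in Appendix E. The model is altered only by ending episodes, which in (Jiang 2018) was used to attain the weaker benchmark $v^{\rm pen}$.

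## 9 Conclusions and discussions

We have studied how the usefulness of a nearly correct model depends on what real trajectories reveal. There are three main lessons.

1. Having few errors is enough for independence of problem size. No observability is needed (Theorem 1).
2. Without observability, training many policies in randomly penalized simulators and keeping the best is minimax optimal for fixed $k$ (Theorem 2).
3. Polynomial dependence on $k$ tolerates noise in the observations, but not one step of delay (Theorems 3 and 4).

We end with related work, limitations and open questions.

- The closest work is (Jiang 2018), which supplies the error model, both benchmarks, and the strategy of penalizing errors as they are found. Its impossibility result for non-interactive learners concerns data collected without consulting the model. It does not conflict with Theorem 1, where the model is consulted first. Other analyses of transfer assume that the model is close everywhere (Feng, Yin, and Yang 2019; Wagenmaker et al. 2024), or that it is deterministic and the latent state is decodable (Liu, Misra, Dudík, and Schapire 2022).
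- General POMDPs need a number of trajectories exponential in $H$ (Krishnamurthy, Agarwal, and Langford 2016), and our hard instances descend from the combination locks used to show this. Observable POMDPs are learnable with polynomial dependence on $|\mathcal S|$, $|\mathcal O|$ and $|\mathcal A|^d$ (Liu, Chung, Szepesvári, and Jin 2022). Inverting the emissions, as in Lemma 3(a), is standard in that literature. Chen et al. (2023) separate $d=1$ from $d=2$ by regret rates of $\sqrt T$ and $T^{2/3}$.
- Preparing many policies in simulation and selecting by real returns is established practice (Cully et al. 2015; Yu, Liu, and Turk 2019). Engelen et al. (2026) study the computational complexity of constructing such portfolios. Algorithm 1 is a randomized bounded search tree, in the spirit of representative families (Monien 1985). Algorithm 3 is a soft version of the random edge deletions of Weimann and Yuster (2013).
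- We treat planning as free and the emission function as known. The lower bounds use very large state spaces, so they concern guarantees that are independent of size.
- We do not claim that the polynomial in Theorem 3 or the constant in the exponent of Theorem 4(b) is optimal. In Theorem 5, the exponent of $1/\epsilon$ remains between $k+2$ and $2k+2$.

## A Proof of Proposition 1

Level 1 has one state and one action. Level 2 has states $(i,y)\in[n]\times\{0,1\}$. The observation always shows $i$, and it shows $y$ with probability $1/2$. The agent then guesses $y$ and earns 1 if it is right. The model's first transition is uniform over the states $(i,0)$. The real one is uniform over the states $(i,x_i)$, for a uniformly random $x\in\{0,1\}^n$. Both have optimal value 1, so $v^{\rm rep}=1$.

Let $\ell\le1/2$ be the probability that the returned policy is not shown $y$ and guesses wrongly. After $N$ episodes, at least $n-N$ bits of $x$ are still uniform given the data, so $\mathbb E[\ell]\ge(1-N/n)/4$. The required guarantee implies $\mathbb E[\ell]\le\frac23\cdot\frac1{20}+\frac13\cdot\frac12=\frac15$. Hence $N\ge n/5$. □

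## B Proof of Theorem 2(b)

We spend one error on concealing all the others. Let
$$k'=k-1,\quad D=H/\epsilon,\quad G=\frac{D}{100\ln D},\quad j=\Big\lceil\frac{k'}{\ln D}\Big\rceil,\quad m=\Big\lfloor\frac j{10\epsilon}\Big\rfloor .$$
Use the $T$ rounds and blank observations of Sec. 5. Since $D\ge4\cdot10^4$, we have $G\ge12e$. Also $Tm\ge jD/100\ge k'G$.

The decision in round $t$ is a set $B_t\subseteq[m]$, so an action sequence is a set $B\subseteq[T]\times[m]$. A secret is a set $x\subseteq[T]\times[m]$ of size $k'$, with slices $x_t$. Put $\theta=1/2-2\epsilon$ and
$$w_x(B)=\frac14\prod_t\Big(1-\frac{|x_t\setminus B_t|}{m}\Big)+\frac14\,\mathbb 1[|B|\le k'].$$

The episode starts in one of three branches.

- **Main branch**, with probability $1/4$. Round $t$ draws $u$ uniformly from $[m]$. It passes through site $(t,u)$ if $u\notin B_t$, and through a neutral state otherwise. In $\widehat M$ this branch always wins. In $M_x$ the sites of $x$ are fatal.
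- **Referee**, with probability $1/4$. It records $B$ and wins exactly when $|B|\le k'$.
- **Spare branch**, with probability $1/2$. In $\widehat M$ its single level-1 pair is fatal. In $M_x$ that pair leads to an otherwise unreachable part of the model, indexed by $x$, which records $B$ and wins with probability $2(\theta-w_x(B))_+$.

There are $k$ incorrect pairs, and the value of $B$ in $M_x$ is $\max\{w_x(B),\theta\}\le1/2$. The sequence $B=x$ has value $1/2$ even in the penalized model, so $v^{\rm pen}=v^\star_{M_x}$.

Say that $B$ *finds* $x$ if $w_x(B)>\theta$. This requires $|B|\le k'$ and $\exp(-|x\setminus B|/m)>1-8\epsilon$. The latter gives $|x\setminus B|<10\epsilon m\le j$, so $|x\cap B|\ge r:=k'-j+1$. A union bound over the $r$-subsets of $B$ shows that the fraction of secrets found by any $B$ is at most
$$\binom{k'}r\Big(\frac{k'}{Tm}\Big)^r\le2^{k'}G^{-k'}G^{j-1}\le(2e/G)^{k'}=:\phi\le\frac16 .$$
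Here we used $G^{j-1}\le D^{k'/\ln D}=e^{k'}$.

An $\epsilon$-optimal policy finds $x$ with probability at least $1/2$. By Markov's inequality, a given policy does this for at most a fraction $2\phi\le1/3$ of the secrets.

Take $Q_0(B)=\text{Bernoulli}(\theta)$. It equals $Q_x(B)$ unless $B$ finds $x$, in which case the divergence is at most $4\epsilon^2/(\theta(1-\theta))\le17\epsilon^2$. Lemma 2 with $I=17\epsilon^2\phi$ proves the claim. □

## C Proof of Lemma 3

Write $K=K_h$ and $Kw=\sum_sw(s)K(s)$.

(a) The linear functional $Kw\mapsto\langle f,w\rangle$ is well defined on the range of $K$ and has norm at most $1/\gamma$ with respect to $\ell_1$. The Hahn–Banach theorem extends it to a vector $g_f$ with $\|g_f\|_\infty\le1/\gamma$. Taking $w=\mathbb 1_s$ gives the identity.

(b) Fix a prior $\nu$ on $\mathcal S_h$, and let $J(s,y)=\nu(s)K(s)(y)$ be the joint law of the state and the probe output. For independent uniform signs $\sigma_s$,
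$$\gamma\le\mathbb E_\sigma\sum_y\Big|\sum_s\sigma_sJ(s,y)\Big|\le\sum_y\Big(\sum_sJ(s,y)^2\Big)^{1/2}\le\Big(\sum_y\max_sJ(s,y)\Big)^{1/2}.$$
The last step uses $\sum_sJ^2\le(\max_sJ)\sum_sJ$ and the Cauchy–Schwarz inequality. So under every prior, guessing the most likely state is correct with probability at least $\gamma^2$. The minimax theorem gives one randomized decoder that achieves this for every state. □

## D Proof of Theorem 4(b)

We construct a blame procedure that narrows the error down to a few levels and then guesses within them. Suppose $Y\subseteq X$ and $\pi=\pi_Y$ is not good.

**A responsible interval.** Call level $h$ *dirty* if $X$ has a pair at one of the levels $h,\dots,h+d-1$, and *clean* otherwise. Level $H$ is clean. Add a clean level 0 with $\Psi_0=\Psi_1$. There are at most $dk$ dirty levels, forming at most $k$ maximal intervals. Since $\xi=0$, Fact 2 gives $\Psi_h=\Psi_{h+1}$ at every clean $h<H$. So some maximal dirty interval $\{i,\dots,j-1\}$ satisfies $\Psi_i-\Psi_j>\epsilon/(2k)$.

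Let $q$ be the probability that a real episode of $\pi$ visits $X$ in this interval and that its first such visit is outside $Y$. We claim that $q\ge\Psi_i-\Psi_j$. From level $i$, couple the real continuation with a continuation in $\widehat M_{\setminus Y}$, so that they agree up to and including their first pair in $X$. Score each by its reward before level $j$, plus $V_{\tau_{j-1}}(s_j)$ if it reaches that level. The model's mean score is $\Psi_i$ and the real one is $\Psi_j$. The scores agree if $X$ is not visited in the interval. The real score is at least as large if the first visit is in $Y$. Otherwise it is smaller by at most 1. This proves the claim.

**Finding the interval.** For $h\ge1$, follow $\pi$ in $M$ before level $h$, run the probe, and record
$$\sum_{l<h}r_l+g_{V_{\tau_{h-1}}}(\text{probe output}).$$
Let $\Phi_h$ be the mean of this quantity, and let $\Phi_0=\Psi_0$, which is known. At a clean level the probe has the same law in $M$ and $\widehat M$, so $\Phi_h=\Psi_h$.

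It follows that $\Phi_{h-1}\ne\Phi_h$ for at most $L=2dk$ values of $h$. Moreover $\Phi_{i-1}-\Phi_j>\epsilon/(2k)$. So some $h\in\{i,\dots,j\}$ has $\Phi_{h-1}-\Phi_h>4\beta$, where $\beta=\epsilon/(8kL)$.

With $O(\gamma^{-2}\beta^{-2}H\log H)$ episodes, all $\Phi_h$ are estimated to within $\beta$ with probability at least $1/2$. Flag the levels whose estimated drop exceeds $2\beta$. On this event, at most $L$ levels are flagged, and one of them lies in $\{i,\dots,j\}$.

**Guessing.** Choose a flagged level $h$ uniformly. Then choose $i'\in\{h-L+1,\dots,h\}$ and $l\in\{i',\dots,i'+L-1\}$ uniformly. Return an arbitrary pair if nothing is flagged or a chosen level is out of range. Otherwise simulate $\pi$ in $\widehat M$ as follows, and return the simulated pair at level $l$.

- If $i'=1$, simulate from the start.
- If $i'>1$, follow $\pi$ in one real episode before level $i'-1$, probe there, and decode a state using Lemma 3(b). Resume in $\widehat M$ from the history $\tau_{i'-2}$ and the decoded state.

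Suppose $i'=i$. If $i>1$, then level $i-1$ is clean, so given the history and the true state, the decoder is right with probability at least $\gamma^2$. A simulation from the right state has the same law as the real continuation up to and including its first pair in $X$. The simulation therefore visits $X\setminus Y$ within the interval with probability at least $\gamma^2q$, and the same holds when $i=1$.

Altogether, the procedure is right with probability at least $p=\frac12L^{-3}\gamma^2\epsilon/(2k)$. Lemma 1 completes the proof. □

## E Proof of Theorem 5

**Upper bound.** Let $V_\kappa(s)=\max_aQ_\kappa(s,a)$, where $Q_\kappa(z)=R(z)+(1-\kappa(z))\widehat PV_\kappa(z)$. Let $\mathcal E$ be the event that, for every $z\in X$, $\kappa(z)$ is the smallest element of $\{1/n,\dots,1\}$ with
$$(1-\kappa(z))\widehat PV_\kappa(z)\le PV_\kappa(z).$$
The value 1 always qualifies. Both $\widehat PV_\kappa(z)$ and $PV_\kappa(z)$ depend only on $\kappa$ at later levels. So for each assignment of $\kappa$ outside $X$, backward induction gives exactly one assignment on $X$ that satisfies $\mathcal E$. Thus $\mathcal E$ has probability $(p/n)^{|X|}$ and is independent of $\kappa$ outside $X$.

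Assume $\mathcal E$. Then $Q_\kappa(z)\le R(z)+PV_\kappa(z)+\xi$ at every pair, and backward induction gives
$$v_M^{\pi_\kappa}\ge\mathbb E_\mu[V_\kappa]-H\xi.\tag{3}$$
Minimality of $\kappa(z)$ gives, for $z\in X$,
$$Q_\kappa(z)\ge R(z)+\min\{\widehat PV_\kappa(z),PV_\kappa(z)\}-1/n.\tag{4}$$

Define $U$ by the robust Bellman recursion (Iyengar 2005) whose continuation value is $\min\{\widehat PU,PU\}$ on $X$ and $\widehat PU$ elsewhere. Then $U$ is the optimal value function of $\widehat M_Y$ for $Y=\{z\in X:PU(z)<\widehat PU(z)\}$, so $\mathbb E_\mu[U]\ge v^{\rm rep}$. Let $z(s)$ be a maximizing pair at $s$ in this recursion, and define
$$W(s)=\kappa(z(s))\,\mathbb 1[z(s)\notin X]+\widehat PW(z(s)),\qquad C_h=\sum_{z\in X\text{ at levels}\ge h}\big(PW(z)+1/n\big),$$
with continuation values equal to zero at level $H$.

We claim that $F:=U-V_\kappa$ satisfies $F\le W+C_h$ on $\mathcal S_h$. Use backward induction, and write $z=z(s)$. If $z\notin X$, then
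$$F(s)\le\kappa(z)+\widehat PF(z)\le W(s)+C_{h+1}.$$
If $z\in X$, then Eq. (4) and $W\ge0$ give
$$F(s)\le\max\{\widehat PF(z),PF(z)\}+1/n\le W(s)+PW(z)+1/n+C_{h+1}.$$
Both bounds are at most $W(s)+C_h$, which proves the claim.

Together with Eq. (3), this yields
$$v^{\rm rep}-v_M^{\pi_\kappa}\le H\xi+\frac kn+\Big(\mathbb E_\mu[W]+\sum_{z\in X}PW(z)\Big).$$
The first two terms are each at most $\epsilon/4$. The bracket depends only on $\kappa$ outside $X$, and its mean is at most $(k+1)pH\le\epsilon/8$. It is therefore at most $\epsilon/4$ with probability at least $1/2$, independently of $\mathcal E$. Since $p/n\ge\epsilon^2/(80k^2H)$, the probability bound follows.

For the sample complexity, draw $O((80k^2H/\epsilon^2)^k)$ independent policies and apply median elimination with accuracy $\epsilon/4$.

**Lower bounds.** The instances of Theorem 4(a) have their only decision at the initial state. Showing the states to the policy therefore changes nothing, and we obtain $\Omega(\epsilon^{-k-2})$.

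For the dependence on $H$, take only the main branch of Sec. 5, with $m=1$, and let the $k$ sites of $x$ be fatal in $M_x$. While the agent is alive, its states are determined by its actions. A policy is thus again a distribution over sequences $b$. The value of $b$ is $\lambda^j\,\mathbb 1[b\text{ covers }x]$, so both benchmarks equal $\lambda^k\ge1/e$. By Eq. (1), the value of any policy, averaged over $x$, is at most $\eta=k^k/\binom Tk$.

Compare the learner's real run with a run in which every return is 0. They differ with probability at most $N\eta$. The output of the second run is independent of $x$, so it has value at least $1/6$ with probability at most $6\eta$. Since $1/e-1/6>1/6$, the guarantee at $\epsilon=1/6$ requires $(N+6)\eta\ge2/3$. Hence $N\ge\frac23(H/(5k^2))^k-6$ whenever $H\ge2k+2$. □
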